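\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\IND}{\mathcal{J}_{IND}}
\newcommand{\SEQ}{\mathcal{J}_{SEQ}}
\newcommand{\CHR}{\mathcal{J}_{CHR}}
\newcommand{\AD}{\mathcal{J}_{AD}}
\newcommand{\id}{\mathrm{id}}

\title{Necessary and sufficient conditions for common random numbers to be an optimal coupling of iterated random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
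\maketitle

\begin{abstract}
Sixta and Rosenthal \cite{SR} proved that common random number (CRN) simulation of a continuous, coordinatewise monotone iterated random function minimizes the expected distance between two copies of the chain among product couplings of the inputs. We weaken their hypothesis, enlarge the class of couplings, and prove converses. For a regular real chain whose maps have no flat pieces, CRN is optimal at every step if the maps are monotone on the reachable states, and otherwise at no step after the first. For chains in $\R^q$ with additive inputs we give exact criteria for optimality among product couplings (under a nondegeneracy condition) and among all adapted couplings. For real chains with full support and no flat pieces, and for nonlinear autoregressions in $\R^q$, CRN attains a Wasserstein distance of order $p>1$ only for linear autoregressions, up to a change of variable.
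\end{abstract}

\tableofcontents

\section{Introduction}

A practical way to assess a Markov chain Monte Carlo algorithm is to run two copies of the chain and record how far apart they are. The expected distance is an upper bound on the Wasserstein distance between the two laws \cite{BM}, and the quality of the bound depends on how the copies are coupled.

Write the copies as iterated random functions (IRFs),
$$X_n=f(\theta_n,X_{n-1}),\qquad Y_n=f(\theta_n',Y_{n-1}),$$
with states in $\R^q$ and inputs that have $d$ independent coordinates. The simplest coupling is common random number (CRN) simulation, which takes $\theta_n'=\theta_n$. We ask when this choice is the best one from every pair of initial values.

The known answers are mostly sufficient conditions. Building on Glasserman and Yao \cite{GY}, Sixta and Rosenthal \cite[Theorem 4.8]{SR} show that if $f$ is continuous and coordinatewise increasing in both arguments, then CRN minimizes $\EE\|X_n-Y_n\|_p^p$ over product couplings of the inputs. They call the resulting distance the coordinatewise Wasserstein distance (CWD), and they point out that a characterization of optimality is missing. For stochastically monotone real processes, the quantile coupling is optimal among adapted (bicausal) couplings \cite{Rus,BBLZ,BKR,HR}. Jiang and Lim \cite[Lemma 6.3]{JL} prove the corresponding statement for submodular costs of independent real inputs. Regarding necessity, there are counterexamples in higher dimensions \cite[Section 5]{BKR}, and the adapted problem is solved explicitly for Gaussian processes with quadratic cost \cite{GW}. We know of no converse for nonlinear chains. Banerjee and Kendall \cite{BK} prove rigidity theorems in a similar spirit for Markovian maximal couplings of diffusions.

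In this paper we strengthen the theorem of \cite{SR} and turn it into an equivalence for two broad families of chains. The converses are the main contribution. They concern one fixed input law, and their central step needs only one cost, $\|\cdot\|_1$. The idea is that the distance which remains after running CRN satisfies the triangle inequality. Suppose the first step pairs a state $z_0$ with $z_1$, and also pairs $z_1$ with $z_2$. We may instead pair $z_0$ with $z_2$ and let the copies coalesce at $z_1$. This is a strict gain unless every later composition of the random maps is monotone along $z_0,z_1,z_2$.

In Section \ref{sec:seq} we define sequential couplings, which reveal the inputs one at a time in an adaptively chosen order and couple each in the light of the earlier ones.

In Section \ref{sec:suff} we replace monotonicity and continuity by a weaker condition called alignment, and we replace product couplings by sequential ones (Theorem \ref{thm:suff}).

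In Section \ref{sec:real} we treat real chains. Theorem \ref{thm:real} shows that, in the absence of flat pieces, optimality at a single step $n\geq2$ forces monotonicity. Theorem \ref{thm:two} allows flat pieces, and shows that alignment is then the exact condition for CRN to maximize dependence and that the second step decides all later steps.

In Section \ref{sec:add} we treat chains in $\R^q$ with additive inputs. We characterize optimality among product couplings (Theorem \ref{thm:add}) and among adapted couplings (Theorem \ref{thm:ridge}). In Section \ref{sec:all} we characterize optimality among all couplings (Theorem \ref{thm:all}).

In Section \ref{sec:ex} we give examples, and in Section \ref{sec:limits} we show what can happen outside our assumptions. The proofs of the theorems are in the Appendix.

\section{Background}

\subsection{Notation and definitions}

\paragraph{Markov chain notation}
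The state space $S\subseteq\R^q$ is a Borel set. The input space $E=\prod_{j=1}^dE_j$ is a product of measurable spaces with law $\mu=\bigotimes_j\mu_j$, and $f:E\times S\to S$ is measurable. We write $\Theta_n=(\theta_1,\dots,\theta_n)$, with entries $\theta_{i,j}\in E_j$. Let $f_0$ be the identity on $S$ and $f_n(\Theta_n,x)=f(\theta_n,f_{n-1}(\Theta_{n-1},x))$. A superscript $(l)$ denotes the $l$th coordinate. A real function on an interval is \emph{monotone} if it is nondecreasing or nonincreasing.

\paragraph{CRN}
A coupling is a pair $(\Theta_n,\Theta_n')$ in which each member has law $\mu^{\otimes n}$. Given $x,y\in S$, put
$$X_n=f_n(\Theta_n,x),\qquad Y_n=f_n(\Theta_n',y),\qquad Y_n^*=f_n(\Theta_n,y).$$
Thus $(X_n,Y_n^*)$ is the pair produced by CRN.

\paragraph{Cost functions}
A function $k:\R^2\to[0,\infty)$ is \emph{QAC} (quasi-antitone and continuous) if it is continuous, symmetric, zero on the diagonal, and
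\begin{equation}\label{eq:qa}
k(u,v)+k(u',v')\leq k(u,v')+k(u',v)
\end{equation}
whenever $u\leq u'$ and $v\leq v'$. A QAC cost on $\R^q$ is a sum $\sum_lk_l(u^{(l)},v^{(l)})$ of such functions. The main example is $\|u-v\|_p^p$ with $p\geq1$.

\paragraph{Optimality}
Let $\mathcal J$ be a class of couplings. CRN is \emph{optimal in $\mathcal J$ at step $n$ for $k$} if $\EE k(X_n,Y_n^*)\leq\EE k(X_n,Y_n)$ for every coupling in $\mathcal J$ and all $x,y\in S$. It is \emph{most concordant in $\mathcal J$ at step $n$} if
$$\PP(X_n^{(l)}<s,\ Y_n^{(l)}<t)\leq\PP(X_n^{(l)}<s,\ Y_n^{*(l)}<t)$$
for every coupling in $\mathcal J$ and all $x,y,l,s,t$.

\paragraph{Comonotone functions}
Real functions $g,h$ on a set are \emph{comonotone} if $(g(e)-g(e'))(h(e)-h(e'))\geq0$ for all $e,e'$. In that case one of the sets $\{g<s\}$ and $\{h<t\}$ contains the other, since a point from each difference would violate the inequality.

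\subsection{Three classical results}

The first result shows that if CRN is most concordant, then it is optimal for every QAC cost. We include the argument because it needs no moment assumption.

\begin{prop}[Cambanis, Simons and Stout \cite{CSS}]\label{prop:css}
Let $(X,Y)$ and $(X',Y')$ be pairs of real random variables with the same marginals. If $\PP(X<s,Y<t)\leq\PP(X'<s,Y'<t)$ for all $s,t$, then $\EE k(X',Y')\leq\EE k(X,Y)$ for every QAC $k$.
\end{prop}
\begin{proof}
There is a Borel measure $\lambda$ on $\R^2$ whose mass on $(u,u']\times(v,v']$ is the right side of \eqref{eq:qa} minus the left side. Then $2k(u,v)=\lambda((u\wedge v,u\vee v]^2)$, so by Tonelli's theorem
$$2\EE k(X,Y)=\int\big[\PP(X<s\wedge t,\,Y\geq s\vee t)+\PP(Y<s\wedge t,\,X\geq s\vee t)\big]\lambda(ds,dt).$$
Each term of the integrand is a marginal probability minus a probability of the form in the hypothesis.
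\end{proof}

\begin{prop}[Cyclical monotonicity, {\cite[Theorem 1.38]{San}}]\label{prop:cm}
Let $k\geq0$ be continuous on $\R^q\times\R^q$. Suppose $\gamma$ minimizes $\int k\,d\gamma$ among laws with the same marginals, and the minimum is finite. Then \eqref{eq:qa} holds for any two points $(u,v)$ and $(u',v')$ in the support of $\gamma$.
\end{prop}

\begin{prop}[H\"older's theorem, {\cite[Section 2.2.4]{Nav}}]\label{prop:holder}
Let $\Gamma$ be a group of increasing homeomorphisms of an open interval in which only the identity has a fixed point. There is a homomorphism $\tau:\Gamma\to(\R,+)$ such that, for every point $u$, $\tau(T)<\tau(T')$ if and only if $Tu<T'u$.
\end{prop}

\section{Sequential couplings}\label{sec:seq}

The CWD of \cite{SR} is defined through the class $\IND$ of product couplings, in which the $nd$ pairs $(\theta_{i,j},\theta'_{i,j})$ are independent. Such a coupling cannot react to the positions of the two chains. The following ones can.

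\begin{definition}[Sequential coupling]
A coupling is \emph{sequential} if there are a filtration $(\F_m)_{m=0}^{nd}$ and a random enumeration $I_1,\dots,I_{nd}$ of the indices $(i,j)$ such that, for each $m$,
\begin{enumerate}
\item $I_m$ is $\F_{m-1}$-measurable and $(\theta_{I_m},\theta'_{I_m})$ is $\F_m$-measurable;
\item on $\{I_m=(i,j)\}$, each of $\theta_{i,j}$ and $\theta'_{i,j}$ has conditional law $\mu_j$ given $\F_{m-1}$.
\end{enumerate}
It is \emph{chronological} if, in addition, the time index $i$ never decreases along the enumeration. We denote these classes by $\SEQ$ and $\CHR$.
\end{definition}

\begin{definition}[Adapted coupling]
A coupling is \emph{adapted} if it is chronological when the whole of $E$ is regarded as a single coordinate. That is, given the joint past, each of $\theta_i$ and $\theta_i'$ has law $\mu$. We denote this class by $\AD$.
\end{definition}

We have $\IND\subseteq\CHR\subseteq\SEQ$, and $\CHR=\AD$ when $d=1$. The class $\AD$ contains the Markovian couplings of the inputs, such as the reflection coupling. A coupling in $\SEQ$ may use inputs from later times to decide how to couple earlier ones.

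\section{Conditions when CRN is an optimal coupling}

\subsection{A sufficient condition for all $d,q\geq1$}\label{sec:suff}

Fix $x$ and every entry of $\Theta_n$ except $\theta_{i,j}$. We call the resulting function $\theta_{i,j}\mapsto f_n^{(l)}(\Theta_n,x)$ an \emph{$(i,j,l)$-section}.

\begin{definition}[Aligned IRF]
The IRF $f$ is \emph{aligned at step $n$} if, for all $i,j,l$, any two $(i,j,l)$-sections with the same later inputs $\theta_{i+1},\dots,\theta_n$ are comonotone. It is \emph{strongly aligned at step $n$} if this holds without the restriction on the later inputs.
\end{definition}

\begin{theorem}\label{thm:suff}
If $f$ is aligned at step $n$, then CRN is most concordant in $\CHR$ at step $n$, and hence optimal in $\CHR$ for every QAC cost. If $f$ is strongly aligned at step $n$, the same holds in $\SEQ$.

The proof is in Section \ref{pf:suff}.
\end{theorem}

If $f$ is coordinatewise increasing in both arguments, then every section is nondecreasing, so $f$ is strongly aligned at every step. Theorem \ref{thm:suff} therefore contains Theorem 4.8 of \cite{SR}, with $\SEQ$ in place of $\IND$ and without continuity or moment conditions. For increasing sections and a fixed order of revealing, the conclusion is essentially that of \cite{Rus,JL}. Alignment also allows sections that are not monotone, and sections whose direction depends on the later inputs.

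\begin{remark}
The proof does not use that the inputs have the same law at different times. For $d=1$, alignment at all steps is the weakest condition on $f$ that gives optimality at all steps for all independent inputs. Indeed, suppose two $(i,1,l)$-sections with the same later inputs violate comonotonicity at $e,e'$. Start the chains from the two corresponding states at time $i-1$, make the first input uniform on $\{e,e'\}$, and make the later inputs deterministic. Exchanging $e$ and $e'$ then beats CRN for the cost $(u^{(l)}-v^{(l)})^2$. The converses below are harder because the input law is fixed.
\end{remark}

\subsection{Necessary and sufficient conditions for $d=q=1$}\label{sec:real}

\begin{definition}[Regular IRF]
An IRF is \emph{regular} if the following hold.
\begin{enumerate}
\item $S$ and $E$ are open intervals, and $f$ is continuous and strictly increasing in $\theta$.
\item For each $x$, the law of $f(\theta,x)$ has a density that is positive on the interval $f(E,x)$.
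\item $\EE|X_n|<\infty$ for all $n$ and $x$.
\end{enumerate}
It has \emph{no flat pieces} if no map $f(\theta,\cdot)$ is constant on a nondegenerate interval. We write $S_1=f(E\times S)$ for the open interval of reachable states.
\end{definition}

For a regular IRF, $\mu$ has full support and no atoms. Up to a relabelling of the input, $f$ is the quantile representation of the chain, so CRN is always optimal at step $1$.

\begin{theorem}\label{thm:real}
Let $f$ be regular with no flat pieces. The following are equivalent.
\begin{enumerate}
\item For some $n\geq2$, CRN is optimal in $\IND$ at step $n$ for the cost $|u-v|$.
\item The maps $f(\theta,\cdot)$ are all strictly increasing on $S_1$ or all strictly decreasing on $S_1$.
\item CRN is optimal in $\SEQ$ at every step for every QAC cost.
\end{enumerate}
The proof is in Section \ref{pf:real}.
\end{theorem}

With flat pieces, monotonicity is no longer necessary (Example \ref{ex:arch}). Alignment is then the right condition.

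\begin{theorem}\label{thm:two}
Let $f$ be regular. The following are equivalent.
\begin{enumerate}
\item CRN is most concordant in $\IND$ at step $2$.
\item $f$ is aligned at step $2$. That is, for all $r,e,e'\in E$, the function $x\mapsto f(r,f(e',x))-f(r,f(e,x))$ does not take both positive and negative values.
\item $f$ is aligned at every step.
\item CRN is most concordant in $\AD$ at every step.
\end{enumerate}
The proof is in Section \ref{pf:two}.
\end{theorem}

\subsection{Necessary and sufficient conditions for $d,q\geq1$}\label{sec:add}

\begin{definition}[Additive inputs]
An IRF has \emph{additive inputs} if $E=\R^d$ and
$$f(\theta,x)=b(a(x)+\theta),$$
where $a:S\to\R^d$ and $b:\R^d\to S$ are continuous, $a(S)$ has an interior point, each $\mu_j$ has a positive density on $\R$, and $\EE\|X_n\|_1<\infty$ for all $n$ and $x$.
\end{definition}

Nonlinear autoregressions and the unadjusted Langevin algorithm have this form with $b=\id$. The map $b$ allows a projection or a proximal step. Put $H_m(u,\Theta_m)=f_m(\Theta_m,b(u))$ for $u\in\R^d$ and $m\geq0$. Then, for $1\leq i\leq n$,
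\begin{equation}\label{eq:H}
X_n=H_{n-i}\big(a(X_{i-1})+\theta_i,\ (\theta_{i+1},\dots,\theta_n)\big).
\end{equation}
We call $f$ \emph{nondegenerate} if, for each $m,l,j$, the function $u_j\mapsto H_m^{(l)}(u,\Theta_m)$ on $\R$ is either constant for all values of the other arguments or nonconstant for all of them.

\begin{theorem}\label{thm:add}
Let $f$ have additive inputs and be nondegenerate, and let $n\geq1$. The following are equivalent.
\begin{enumerate}
\item CRN is optimal in $\IND$ at steps $1,\dots,n$ for the cost $\|u-v\|_1$.
\item For all $m<n$ and all $l,j$, the function $H_m^{(l)}$ is everywhere nondecreasing in $u_j$ or everywhere nonincreasing in $u_j$.
\item $f$ is strongly aligned at steps $1,\dots,n$.
\item CRN is optimal in $\SEQ$ at steps $1,\dots,n$ for every QAC cost.
\end{enumerate}
Without nondegeneracy, (1) still implies that each $H_m^{(l)}(\cdot,\Theta_m)$, $m<n$, is monotone on every line parallel to a coordinate axis.

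The proof is in Section \ref{pf:add}.
\end{theorem}

For adapted couplings no nondegeneracy is needed. A \emph{monotone ridge function} on $\R^d$ is a function $u\mapsto\phi(\langle w,u\rangle)$ with $w\in\R^d$ and $\phi$ nondecreasing.

\begin{theorem}\label{thm:ridge}
Let $f$ have additive inputs, and let $n\geq1$. The following are equivalent.
\begin{enumerate}
\item CRN is optimal in $\AD$ at steps $1,\dots,n$ for the cost $\|u-v\|_1$.
\item $H_m^{(l)}(\cdot,\Theta_m)$ is a monotone ridge function for all $m<n$, $l$ and $\Theta_m$.
\item CRN is optimal in $\AD$ at steps $1,\dots,n$ for every QAC cost.
\end{enumerate}
The proof is in Section \ref{pf:ridge}.
\end{theorem}

\subsection{Conditions when CRN attains the Wasserstein distance}\label{sec:all}

We say that CRN \emph{attains $W_p$ at step $n$} if, for all $x,y$, the law of $(X_n,Y_n^*)$ minimizes the mean of $\|u-v\|_p^p$ among all laws with the same marginals. For $p=1$ it suffices that each coordinate of $X_n-Y_n^*$ has a constant sign. For $p>1$ the property is rigid.

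\begin{theorem}\label{thm:all}
Let $p>1$, and suppose $\EE\|X_2\|_p^p<\infty$ for all $x$.
\begin{enumerate}
\item[(a)] Let $f$ be regular with no flat pieces, and let $f(E,x)=S$ for all $x$. Then CRN attains $W_p$ at step $2$ if and only if
$$\psi(f(\theta,x))=c\,\psi(x)+\beta(\theta)$$
for some increasing homeomorphism $\psi:S\to\R$, constant $c$ and function $\beta$.
\item[(b)] Let $f(\theta,x)=a(x)+\theta$ on $S=\R^q$ have additive inputs. Then CRN attains $W_p$ at step $2$ if and only if $a$ is affine.
\end{enumerate}
When these conditions hold, CRN is optimal among all couplings at every step for every QAC cost.

The proof is in Section \ref{pf:all}.
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Random logistic maps}

\begin{example}
Let $S=E=(0,1)$ and $f(\theta,x)=4\theta x(1-x)$, with $\theta\sim\mathrm{Beta}(\alpha+\frac12,\alpha-\frac12)$ and $\alpha>\frac12$.
\end{example}

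It is asserted in \cite{SR} that CRN is not an optimal CWD coupling for this chain when $n\geq2$, on the evidence of a simulation at $n=2$. We can now prove it.

\begin{lemma}
For every $\alpha>\frac12$ and every $n\geq2$, there are initial values and a product coupling with $\EE|X_n-Y_n|<\EE|X_n-Y_n^*|$.
\end{lemma}
\begin{proof}
The IRF is regular with no flat pieces, and its maps are not monotone on $S_1=(0,1)$. Apply Theorem \ref{thm:real}.
\end{proof}

\subsection{ARCH process}

\begin{example}\label{ex:arch}
Let $X_n=\theta_n\sqrt{\beta_0+\beta_1X_{n-1}^2}$, where $\beta_0,\beta_1>0$ and $\theta_n$ has any law on $\R$.
\end{example}

Here $X_n$ is in general monotone neither in the initial value nor in the earlier inputs.

\begin{lemma}
For the ARCH process, CRN is optimal in $\AD$ at every step for every QAC cost.
\end{lemma}
\begin{proof}
We have $X_n=\theta_n\sigma_n$, where $\sigma_i>0$ and $\sigma_{i+1}^2=\beta_0+\beta_1\theta_i^2\sigma_i^2$. So $X_n$ is increasing in $\theta_n$. For $i<n$ it is $\theta_n$ times a nondecreasing function of $\theta_i^2$. Hence $f$ is aligned, and Theorem \ref{thm:suff} applies.
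\end{proof}

\subsection{Nonlinear autoregression in $\R^q$}

\begin{example}
Let $X_n=a(X_{n-1})+\theta_n$ with $\theta_n\sim N(0,\sigma^2I)$. Suppose $a$ is $C^1$ and $a(x)-Ax$ is bounded, where $A$ is invertible and no power $A^m$, $m\geq1$, has a zero entry. Almost every matrix has these two properties.
\end{example}

\begin{lemma}
For this chain, CRN is optimal in $\IND$ at every step for $\|u-v\|_1$ if and only if
\begin{equation}\label{eq:jac}
(A^m)_{lj}\,\big[Da(w_m)\cdots Da(w_1)\big]_{lj}\geq0
\end{equation}
for all $m\geq1$, all $l,j$ and all $w_1,\dots,w_m\in\R^q$. It is then optimal in $\SEQ$ for every QAC cost.
\end{lemma}
\begin{proof}
The map $a$ is onto by Brouwer's fixed point theorem. We have $H_0(u)=u$, and $H_m(u,\Theta_m)-A^mu$ is bounded in $u$. So $f$ is nondegenerate, and the only possible direction of $H_m^{(l)}$ in $u_j$ is the sign of $(A^m)_{lj}$. The Jacobian of $H_m$ in $u$ is $Da(w_m)\cdots Da(w_1)$, where $w_1=u$ and $w_{i+1}=a(w_i)+\theta_i$. These points can be chosen freely, so \eqref{eq:jac} is condition (2) of Theorem \ref{thm:add}.
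\end{proof}

For instance, take $A=\frac15\left(\begin{smallmatrix}3&3\\3&-1\end{smallmatrix}\right)$. Both $A^2$ and $A^3$ have positive entries, and every longer product splits into blocks of length $2$ and $3$. So \eqref{eq:jac} holds whenever $Da$ is uniformly close enough to $A$. The diagonal entries have opposite signs, so no reversal of coordinates makes such a chain monotone.

\section{When the assumptions are not satisfied}\label{sec:limits}

A converse for a fixed input law needs some structure. If $f(\theta,x)=x+g(\theta)$, then CRN is optimal among all couplings for every $g$, although $f$ need not be aligned when $d\geq2$. We do not characterize optimality for arbitrary IRFs, or for a fixed discrete input law. The ARCH process with normal inputs shows that Theorem \ref{thm:real} fails if flat pieces are allowed; there $f(0,\cdot)$ is constant. Two other hypotheses are also needed.

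\begin{example}[The cost in Theorem \ref{thm:real} cannot be squared]
Let $f(\theta,x)=x+\theta+\frac23\sin\theta\sin2x$ with $\theta\sim N(0,1)$. This IRF is regular with no flat pieces, and $f(\pi/2,\cdot)$ is not monotone. Consider the cost $(u-v)^2$ at step $2$. Sharing $\theta_2$ is optimal, and it leaves the cost $\EE V(X_1,Y_1)$, where
$$V(u,v)=(u-v)^2+\tfrac49\kappa(\sin2u-\sin2v)^2,\qquad\kappa=\EE\sin^2\theta<\tfrac12.$$
Since $\partial_u\partial_vV\leq-2+\frac{32}9\kappa<0$, the function $V$ is QAC. So sharing $\theta_1$ is optimal too.
\end{example}

\begin{example}[Theorem \ref{thm:add} needs nondegeneracy]
Let $b=\id$ and $a(x)=(x_1e^{x_2},x_2)$, with standard normal inputs. Condition (2) fails for $n=2$, because the direction of $u_1e^{u_2}$ in $u_2$ depends on $u_1$. Condition (1) holds, and only the first coordinate at step $2$ needs checking. It is increasing in $\theta_{2,1}$ and $\theta_{1,1}$, so sharing these inputs does not raise the cost. Given $\theta_{1,1}$, what remains has the form $\EE|ce^{\theta_{1,2}}-c'e^{\theta'_{1,2}}|$. Sharing is optimal if $cc'\geq0$, and the coupling is irrelevant if $cc'<0$.
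\end{example}

\section{Appendix}
\addtocontents{toc}{\protect\setcounter{tocdepth}{1}}

\subsection{Proof of Theorem \ref{thm:suff}}\label{pf:suff}

We change one input at a time, as in \cite{GY,SR}. Doing so along an adaptively chosen order is a device familiar from decision trees \cite{OSSS}.

\begin{proof}
Fix $x,y,l,s,t$, and define subsets of $E^n$ by
$$A=\{\xi:f_n^{(l)}(\xi,x)<s\},\qquad B=\{\xi:f_n^{(l)}(\xi,y)<t\}.$$
For $\xi\in E^n$, let $\xi^m$ be $\xi$ with its entries at $I_1,\dots,I_m$ replaced by those of $\Theta_n$. Define $\tilde\xi^m$ in the same way from $\Theta_n'$. Put
$$Z_m=\int 1_A(\xi^m)1_B(\tilde\xi^m)\,\mu^{\otimes n}(d\xi).$$
Then $Z_0=\mu^{\otimes n}(A\cap B)$ is the probability under CRN, and $\EE Z_{nd}$ is the probability under the given coupling. It suffices to show that $\EE Z_m\leq\EE Z_{m-1}$.

Work on the event $\{I_m=(i,j)\}\in\F_{m-1}$ and fix $\xi$. Let $A_\xi$ be the set of $e\in E_j$ such that $\xi^{m-1}$, with its $(i,j)$ entry set to $e$, lies in $A$. Define $B_\xi$ likewise from $\tilde\xi^{m-1}$ and $B$. These sets are determined by $\F_{m-1}$, and they are sublevel sets of two $(i,j,l)$-sections. If the coupling is chronological, then no entry after time $i$ has been replaced, so the two sections have the same later inputs. Under either hypothesis of the theorem, the sections are therefore comonotone and the sets are nested. Hence
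\begin{align*}
\EE[1_A(\xi^m)1_B(\tilde\xi^m)\mid\F_{m-1}]
&=\PP(\theta_{i,j}\in A_\xi,\ \theta'_{i,j}\in B_\xi\mid\F_{m-1})\\
&\leq\min\{\mu_j(A_\xi),\mu_j(B_\xi)\}=\mu_j(A_\xi\cap B_\xi).
\end{align*}
The integral of the right side over $\xi$ is $Z_{m-1}$. Taking expectations and summing over $(i,j)$ gives the claim. Proposition \ref{prop:css}, applied to each coordinate, gives the statement about costs.
\end{proof}

\subsection{A shortcut lemma}

The next lemma drives the converses. It adapts the classical fact that, for a metric cost, consecutive segments of an optimal transport line up into rays \cite[Section 3.1]{San}.

\begin{lemma}\label{lem:short}
Let $P,Q$ be probability measures with positive densities on open sets $U,W\subseteq\R^N$, and let $T:U\to W$ be a homeomorphism with $T_*P=Q$. Let $\nu$ be a probability measure with full support on a separable metric space $\Omega$. Let $H:(U\cup W)\times\Omega\to\R^q$ be continuous, and put
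$$V(z,z')=\int\|H(z,\omega)-H(z',\omega)\|_1\,\nu(d\omega).$$
Suppose that $(\id,T)_*P$ minimizes $\int V\,d\gamma$ over couplings $\gamma$ of $P$ and $Q$, and that the minimum is finite. If $z,Tz,\dots,T^{M-1}z\in U$, then the sequence $\big(H^{(l)}(T^iz,\omega)\big)_{i=0}^M$ is monotone for every $l$ and every $\omega$.
\end{lemma}

\begin{proof}
Let $D$ be the open set of such $z$, which we may assume is nonempty. Since $T_*P=Q$ and the densities are positive, preimages of Lebesgue null sets under $T$ are null. So for $0\leq i<M$, the measure $T^i_*(P|_D)$ has a finite density $w_i$ with respect to $P$. Define a measure on $D$ by
$$\rho(dz)=\frac{P(dz)}{M\big(1+\sum_{i=0}^{M-1}w_i(T^iz)\big)}.$$
It has full support in $D$, and $T^i_*\rho\leq\frac{w_i}{M(1+w_i)}P\leq P/M$ for $i<M$. Therefore
$$\gamma=(\id,T)_*\Big(P-\sum_{i=0}^{M-1}T^i_*\rho\Big)+\sum_{i=1}^{M-1}(T^i,T^i)_*\rho+(\id,T^M)_*\rho$$
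is a nonnegative measure, and its marginals are $P$ and $Q$. The cost of $(\id,T)_*P$ minus the cost of $\gamma$ is
$$\int_D\int_\Omega\sum_{l=1}^q\Big[\sum_{i=0}^{M-1}\big|H^{(l)}(T^iz,\omega)-H^{(l)}(T^{i+1}z,\omega)\big|-\big|H^{(l)}(z,\omega)-H^{(l)}(T^Mz,\omega)\big|\Big]\nu(d\omega)\rho(dz).$$
By minimality this is at most $0$. Each bracket is continuous and nonnegative, so it vanishes on all of $D\times\Omega$. Equality in the triangle inequality on $\R$ means that the sequence is monotone.
\end{proof}

\subsection{Proof of Theorem \ref{thm:real}}\label{pf:real}

\begin{proof}
$(2)\Rightarrow(3)$: A section at time $i$ is an increasing map into $S_1$, followed by $n-i$ maps of $S_1$ into itself that all have the same direction. So it is monotone, in a direction that depends only on $n-i$. Thus $f$ is strongly aligned, and Theorem \ref{thm:suff} applies.

$(3)\Rightarrow(1)$ is immediate.

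$(1)\Rightarrow(2)$: Fix $\omega=(\theta_2,\dots,\theta_n)$ and put $\phi=f_{n-1}(\omega,\cdot)$. Each map $f(\theta,\cdot)$ sends nondegenerate intervals to nondegenerate intervals, so $\phi$ is constant on no such interval.

\underline{Step 1: a three-point condition.} Given $x,y$, let $P,Q$ be the laws of $X_1,Y_1$, and define $T:f(E,x)\to f(E,y)$ by $T(f(r,x))=f(r,y)$. Any coupling of $P$ and $Q$ determines a coupling of $\theta_1$ and $\theta_1'$. Sharing the other inputs extends it to a member of $\IND$. So Lemma \ref{lem:short} applies with $\Omega=E^{n-1}$ and $H(z,\omega)=f_{n-1}(\omega,z)$. The case $M=2$ gives
\begin{equation}\label{eq:three}
f(r,x)=f(r',y)=z\quad\Longrightarrow\quad\phi(z)\text{ lies between }\phi(f(r',x))\text{ and }\phi(f(r,y)).
\end{equation}

\underline{Step 2: $\phi$ is monotone on $S_1$.} Suppose not. After replacing $\phi$ by $-\phi$ if necessary, there are $u<v$ in $S_1$ such that the maximum of $\phi$ on $[u,v]$ is attained at neither endpoint. Let $z$ be the leftmost maximizer, and write $z=f(r,x)$.

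Since $f$ is continuous and strictly increasing in its first argument, for $y$ in a small open interval $J\ni x$ there is a unique $r(y)$ with $f(r(y),y)=z$, and $r(y)$ is continuous. Let $z_-(y)\leq z_+(y)$ be the numbers $f(r(y),x)$ and $f(r,y)$ in increasing order. They are continuous in $y$ and equal $z$ at $y=x$. Shrink $J$ so that they stay in $(u,v)$.

If $r(y)=r$, then $z_+(y)=z$. Otherwise $z_-(y)<z<z_+(y)$. In that case $\phi(z_-(y))<\phi(z)$ by the choice of $z$, so \eqref{eq:three} and maximality give $\phi(z_+(y))=\phi(z)$. Thus $\phi$ is constant on the interval $z_+(J)$. The second case does occur, because $f(r,\cdot)$ is not constant on $J$. So $z_+(J)$ is nondegenerate, a contradiction.

\underline{Step 3: conclusion.} The function $\phi$ is monotone on $S_1$ and constant on no interval, so it is injective on $S_1$. Hence its innermost map $f(\theta_2,\cdot)$ is injective, and so strictly monotone, on $S_1$. This holds for every $\theta_2\in E$. For fixed $u<v$ in $S_1$, the continuous function $\theta\mapsto f(\theta,v)-f(\theta,u)$ never vanishes, so all the maps have the same direction.
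\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}

\begin{proof}
$(3)\Rightarrow(4)$ is Theorem \ref{thm:suff}, and $(4)\Rightarrow(1)$ is immediate.

$(1)\Rightarrow(2)$: If (2) fails, there are $r,e,e',x,y,s,t$ with
$$f(r,f(e,x))<s<f(r,f(e',x)),\qquad f(r,f(e',y))<t<f(r,f(e,y)).$$
Choose disjoint neighbourhoods $B$ of $e$ and $B'$ of $e'$, with equal positive measure, on which these inequalities persist. Put $c=\mu\{r':r'\leq r\}$ and
$$F(w)=\mu\{r':f(r',f(w,x))<s\},\qquad G(w)=\mu\{r':f(r',f(w,y))<t\}.$$
The sets here are initial intervals of $E$. So $G\leq c<F$ on $B$ and $F\leq c<G$ on $B'$. Also, when the second input is shared,
$$\PP(X_2<s,\ Y_2<t\mid\theta_1,\theta_1')=\min\{F(\theta_1),G(\theta_1')\}.$$
For $w\in B$ and $w'\in B'$, replacing the pairs $(w,w),(w',w')$ by $(w,w'),(w',w)$ changes the sum of these minima by
$$\min\{F(w),G(w')\}-\max\{F(w'),G(w)\}>0.$$
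Now draw $\theta_1'$ from $\mu(\cdot\mid B')$ when $\theta_1\in B$, draw it from $\mu(\cdot\mid B)$ when $\theta_1\in B'$, and put $\theta_1'=\theta_1$ otherwise. This product coupling has a larger joint probability than CRN, contradicting (1).

$(2)\Rightarrow(3)$: We first show that, for all $r,e\in E$, the map $\phi=f(r,\cdot)$ is monotone on the interval $f(e,S)$. By (2), after replacing $\phi$ by $-\phi$ if necessary, there is a strictly decreasing sequence $e_m\to e$ with $\phi(f(e_m,x))\geq\phi(f(e,x))$ for all $x$ and $m$.

Suppose $u<v$ lie in $f(e,S)$ and $\phi(u)>\phi(v)$. Let $z$ be the largest point of $[u,v]$ with $\phi(z)\geq\phi(u)$. Then $z<v$, and $z=f(e,x)$ for some $x$. For large $m$, the point $f(e_m,x)$ lies in $(z,v)$ and has $\phi$-value at least $\phi(u)$. This contradicts the choice of $z$, so $\phi$ is monotone on $f(e,S)$.

Now fix $i<n$ and $\theta_{i+1},\dots,\theta_n$. Each map is monotone on the range of the preceding one. So $f(\theta_n,\cdot)\circ\dots\circ f(\theta_{i+2},\cdot)$, which is the identity if $i=n-1$, is monotone on $f(\theta_{i+1},S)$. Every section at time $i$ is this fixed monotone function applied to some function $e\mapsto f(\theta_{i+1},f(e,x'))$ with $x'\in S$. The latter functions are pairwise comonotone by (2), and hence so are the sections. The sections at time $n$ are increasing.
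\end{proof}

\subsection{Proof of Theorem \ref{thm:add}}\label{pf:add}

We use the following fact. A continuous function on $\R$ is monotone if it is monotone along every finite arithmetic progression with sufficiently small step. Indeed, a continuous function that is not monotone fails to be monotone on some three rational points, and these lie on progressions with arbitrarily small step.

\begin{proof}
$(2)\Rightarrow(3)$ follows from \eqref{eq:H}, since all $(i,j,l)$-sections at a given step are then monotone in the same direction. $(3)\Rightarrow(4)$ is Theorem \ref{thm:suff}, and $(4)\Rightarrow(1)$ is immediate.

$(1)\Rightarrow(2)$: Fix $m<n$ and $j$, and choose $x$ such that $a(x)$ is an interior point of $a(S)$. For each small $\delta>0$ there is $y$ such that $a(y)-a(x)$ is $\delta$ times the $j$th unit vector. Consider the product couplings at step $m+1$ that share every input except $\theta_{1,j}$. Under them,
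$$a(x)+\theta_1\quad\text{and}\quad a(y)+\theta_1'$$
agree outside coordinate $j$. Their $j$th coordinates can have any joint law with the required marginals $P$ and $Q$. CRN corresponds to the map $Tz=z+\delta$ on $\R$.

Apply Lemma \ref{lem:short} to $H_m$, with $z=u_j$ and with $\omega$ consisting of the other coordinates of $u$ and the later inputs. The law of $\omega$ has full support. We find that $u_j\mapsto H_m^{(l)}(u,\Theta_m)$ is monotone along every progression with step $\delta$, for all values of the other arguments. By the fact above it is monotone. This proves the last assertion of the theorem.

If this function is always constant, (2) holds for $m,l,j$. Otherwise it is never constant, by nondegeneracy. Then the set of $\omega$ for which it is nondecreasing and the set for which it is nonincreasing are closed and disjoint, and they cover a connected space. So one of them is the whole space.
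\end{proof}

\subsection{Proof of Theorem \ref{thm:ridge}}\label{pf:ridge}

\begin{proof}
$(2)\Rightarrow(3)$: Regard $E$ as a single coordinate. By \eqref{eq:H}, each section at time $i$ has the form $\theta_i\mapsto\phi(c+\langle w,\theta_i\rangle)$, where $\phi$ and $w$ are the same for sections with the same $l$ and the same later inputs. Such functions are comonotone, so Theorem \ref{thm:suff} applies.

$(3)\Rightarrow(1)$ is immediate.

$(1)\Rightarrow(2)$: Fix $m<n$. Every sufficiently small vector $\delta\in\R^d$ has the form $a(y)-a(x)$. Coupling $\theta_1,\theta_1'$ arbitrarily and sharing the later inputs gives an adapted coupling. So Lemma \ref{lem:short} applies to $H_m$ with $U=W=\R^d$ and $Tu=u+\delta$. By the fact in Section \ref{pf:add}, $h=H_m^{(l)}(\cdot,\Theta_m)$ is monotone on every line in $\R^d$.

We may assume $h$ is not constant. For each $c$, both $\{h<c\}$ and $\{h\geq c\}$ are convex, and the first is open. When both are nonempty, the separation theorem shows that $\{h<c\}$ is an open half-space. These half-spaces are nested, so they have the same outer unit normal $w$. Therefore, if $\langle w,u\rangle\leq\langle w,u'\rangle$, then $h(u')<c$ implies $h(u)<c$ for every $c$, which means $h(u)\leq h(u')$. So $h$ is a nondecreasing function of $\langle w,u\rangle$.
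\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}\label{pf:all}

\begin{proof}
\underline{Sufficiency.} In (a), $\psi(Y_n^*)-\psi(X_n)$ is deterministic. In (b), $Y_n^*-X_n$ is deterministic. In both cases each $Y_n^{*(l)}$ is an increasing function of $X_n^{(l)}$. Their joint distribution function is then the minimum of the marginal ones, which no joint law can exceed. Proposition \ref{prop:css} gives optimality for every QAC cost.

\underline{Necessity in (b).} Let $\delta=a(y)-a(x)$ and $\Delta(u)=a(u+\delta)-a(u)$. The support of $(X_2,Y_2^*)$ contains $(z,z+\Delta(u))$ for all $z,u\in\R^q$. Take two values $\Delta,\Delta'$ of this function, and put $z=(\Delta-\Delta')/2$. Proposition \ref{prop:cm}, applied to $(0,\Delta)$ and $(z,z+\Delta')$, gives
$$\|\Delta\|_p^p+\|\Delta'\|_p^p\leq2\|(\Delta+\Delta')/2\|_p^p.$$
By strict convexity $\Delta=\Delta'$. The vectors $\delta$ for which $a(u+\delta)-a(u)$ does not depend on $u$ form a group. It contains a ball around $0$, so it is $\R^q$. Hence $a-a(0)$ is additive and continuous, and so linear.

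\underline{Necessity in (a), step 1: a functional equation.} Put $G_x=f_2(\cdot,x)$ on $E^2$. The support of $(X_2,Y_2^*)$ contains the range of $(G_x,G_y)$. For $k=|u-v|^p$, inequality \eqref{eq:qa} is strict when $u<u'$ and $v<v'$. So Proposition \ref{prop:cm} shows that $G_x$ and $G_y$ are comonotone. Their sublevel sets are then nested, so by Proposition \ref{prop:css} CRN is also optimal at step $2$ for $|u-v|$. By Theorem \ref{thm:real}, each $f(r,\cdot)$ is strictly monotone on $S$.

Suppose $G_x(\Theta)=G_x(\Theta')$ and $G_y(\Theta)<G_y(\Theta')$. A slight increase in the second entry of $\Theta$ would violate comonotonicity. Hence $G_y=R\circ G_x$ for some function $R$ depending on $x,y$.

Define increasing homeomorphisms $T_{x,y}$ of $S$ by $T_{x,y}(f(r,x))=f(r,y)$. They satisfy $T_{y,z}T_{x,y}=T_{x,z}$. The identity $G_y=R\circ G_x$ says that $f(r,T_{x,y}u)=R(f(r,u))$ for all $r\in E$ and $u\in S$. In other words,
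\begin{equation}\label{eq:R}
T_{u,\,T_{x,y}u}=R\qquad\text{for every }u\in S.
\end{equation}

\underline{Step 2: a group.} Let $\Gamma$ be the set of increasing homeomorphisms $T$ of $S$ such that $T_{u,Tu}$ does not depend on $u$, and call this common value $\Phi(T)$. For $T,T'\in\Gamma$,
$$T_{u,TT'u}=T_{T'u,TT'u}\,T_{u,T'u}=\Phi(T)\Phi(T'),\qquad T_{u,T^{-1}u}=\Phi(T)^{-1}.$$
So $\Gamma$ is a group. By \eqref{eq:R} it contains every $T_{x,y}$, so $\Phi$ is a homomorphism from $\Gamma$ to itself.

If $T\in\Gamma$ has a fixed point, then $\Phi(T)=\id$. Hence $f(r,Tv)=f(r,v)$ for all $v$, and $T=\id$ by injectivity. Next, the orbit of any point $f(r,x)$ contains the open interval $f(r,S)$ around it. Thus all orbits are open, and since $S$ is connected there is only one.

\underline{Step 3: the change of variable.} Take $\tau$ from Proposition \ref{prop:holder}, fix $u_0\in S$, and define $\psi(Tu_0)=\tau(T)$. This is a strictly increasing function on $S$ with $\psi(Tu)=\psi(u)+\tau(T)$. Its image is an uncountable subgroup of $\R$, and so is dense. Hence $\psi$ has no jumps, and it is a homeomorphism onto $\R$.

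For $x=Tu_0$ we have $f(r,x)=\Phi(T)f(r,u_0)$. Therefore
$$\psi(f(r,x))=\psi(f(r,u_0))+L(\psi(x)),\qquad L=\tau\circ\Phi\circ\tau^{-1}.$$
The map $L:\R\to\R$ is additive, and this identity shows that it is continuous. So $L$ is linear.
\end{proof}

\end{document}
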